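# A staircase of minimax risks for conditional quantiles with functional regressors: how far the $L^1$-approach can be improved

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the worst-case probability that an estimator of a conditional quantile at a fixed curve misses the nominal level by at least $a$. The conditional distribution functions are assumed Hölder at that curve, with known constants. At the critical sample size, indexed by $\lambda>0$, the best kernel $L^1$ estimator has limiting risk $2\bar\Phi(\lambda)$, where $\bar\Phi$ is the normal tail. For rapidly varying small ball probabilities having an index $\kappa\in[0,\infty]$, we find the exact limit of the minimax risk over all estimators, except at an explicit sequence of values of $\kappa$, where we bracket it. The limit is a step function of $\kappa$ which climbs from $\bar\Phi(\lambda)$ to $2\bar\Phi(\lambda)$. For these designs the $L^1$-approach is thus asymptotically minimax if and only if $\kappa=\infty$. Regularly varying small ball probabilities are also treated, with bounds in place of an exact limit when the exponent is positive.

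**Keywords** Asymptotic efficiency · conditional quantile · functional data · minimax lower bound · small ball probability.

**AMS Subject classification** Primary 62G20; secondary 62C20 · 62G08 · 62G35.

## 1 Introduction

Let $X$ be a random element of a semi-metric space $(\mathcal F,d)$ and let $Y$ be a real response. Write $F^z$ for the distribution function of $Y$ given $X=z$. For a fixed $x\in\mathcal F$ and $p\in(0,1)$, the target is
$$t_p(x)=\inf\{t:F^x(t)\ge p\},$$
and the design enters through $\phi_x(h)=\mathbb P(d(x,X)\le h)$.

Laksaci, Lemdani and Ould-Saïd (2009), hereafter LLO, estimate $t_p(x)$ by minimizing a kernel-weighted asymmetric $L^1$ loss. They require a density only at $x$ itself, together with a Hölder condition of order $b$ on $z\mapsto F^z$. They obtain an almost complete rate and, when $n\phi_x(h)h^{2b}\to0$, asymptotic normality. Unlike the double-kernel estimator of Ferraty *et al.* (2006), theirs needs no second smoothing step. We ask what this simplicity costs. For an unconditional quantile with a smooth density, the cost is of second order only (Falk, 1984).

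The optimality results available for functional regressors concern rates. Mas (2012) gives lower bounds for regression at a fixed curve, and Chagny and Roche (2014) give minimax rates for the conditional distribution function. Chowdhury and Chaudhuri (2020) find the best rates of kernel estimators, and Liu (2026) studies integrated errors. Such results do not separate estimators that share a rate. For finite-dimensional covariates, Goldman and Kaplan (2017) and Bugni *et al.* (2026) analyse the coverage of intervals built from neighbouring responses. Under Gaussian noise, affine confidence intervals of fixed length are known to be nearly optimal (Donoho, 1994; Armstrong and Kolesár, 2018). We know of no exact minimax constant for a conditional quantile with functional regressors.

In this paper we compute one. The risk of an estimator $T$ is the worst-case probability that $|F^x(T)-p|\ge a$, over a Hölder class at $x$ with known constants. Suppose that $\phi_x$ is rapidly varying and that its local dimension at scale $h$ is about $\kappa\log(1/h)$, in the sense of (A3) below. At the critical sample size, the minimax risk then converges to the minimax error in identifying one of $M$ equally spaced normal means, where
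$$M=1+\Big\lfloor\frac1{1-e^{-b^2/\kappa}}\Big\rfloor .$$
At the jumps of this formula we only bracket the risk between the two adjacent steps.

As an example, take $b=1$, a Gaussian regressor with eigenvalues $\rho^j$, and $x$ in its Cameron–Martin space. At the 5% error level, the optimal estimator needs about 70% of the observations required by the best $L^1$ estimator if $\rho<1/4$. It needs about 85% if $1/4<\rho<4/9$ and about 90% if $4/9<\rho<9/16$. For Brownian motion, at the same kind of point, nothing can be saved.

The mechanism is as follows. Under the assumptions of LLO, the bias coming from the neighbours may change sign across the tolerance interval, so an $L^1$ estimator can be at its worst on both sides at once. The closest neighbours are too few to estimate $F^x$ within $a$, which takes about $a^{-2}$ observations. But an *increment* of size $a$ takes only about $a^{-1}$ observations. These neighbours therefore yield a list of $M$ candidates, one of which is accurate, and the remaining observations choose among them.

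Several ingredients are classical. Bounding an estimator through one-sided robust tests is due to Huber (1968), and the kernel $(1-u^b)_+$ goes back to Sacks and Ylvisaker (1978). Equalizer rules for a bounded normal mean under zero–one loss are due to Zeytinoglu and Mintz (1984). Medians augmented with fixed points appear in Moulin (1980).

Section 2 describes the model and the estimators. The main results are in Section 3, and the auxiliary results are proved in Section 4.

## 2 Nonparametric estimators of the conditional quantile

We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$. Fix the law of $X$, a ball $N_x$ centred at $x$, and constants $0<b\le1$, $C>0$, $\eta>0$. Put $q=1-p$ and $\omega(z)=Cd(x,z)^b$. Let $\mathcal P$ be the class of models $(F^z)_{z\in\mathcal F}$ such that $F^x$ is continuous and
$$|F^z(t)-F^x(t)|\le\omega(z)\qquad\text{whenever } z\in N_x \text{ and } |F^x(t)-p|\le\eta. \tag{1}$$
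This is the part of Hypothesis (H2) of LLO that compares $z$ with $x$. For a small tolerance $a>0$, the minimax risk is
$$\mathcal R(n,a)=\inf_T\sup_{\mathbb P\in\mathcal P}\mathbb P\big(|F^x(T)-p|\ge a\big). \tag{2}$$
Estimators may take the values $\pm\infty$, and may depend on $a$, $b$, $C$ and the law of $X$.

We use the notation
$$\Delta(z)=(a-\omega(z))_+,\quad \omega_i=\omega(X_i),\quad\Delta_i=\Delta(X_i),\quad \nu(u)=\mathbb P(\omega(X)\le u),\quad \ell(t)=\frac{F^x(t)-p}{a}.$$
The set $\{t:|\ell(t)|<1\}$ is an open interval $(t_-,t_+)$, and $T$ errs exactly when it falls outside this interval. For a distribution function $H$, put $H^{-1}(y)=\inf\{t:H(t)\ge y\}$.

An *$L^1$ estimator* is a statistic
$$T=\inf\Big\{t:\sum_{i=1}^n w_i\mathbb 1_{\{Y_i\le t\}}\ge v\Big\}, \tag{3}$$
where $w_i\ge0$ and $v$ are arbitrary functions of $X_1,\dots,X_n$. By formula (4) of LLO, this covers their estimator for every kernel and every bandwidth not depending on the responses. It also covers nearest-neighbour versions. Let $\mathcal R^L(n,a)$ be the risk (2) with the infimum restricted to (3).

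Our estimator uses the following constants. Here $\Phi$ is the standard normal distribution function and $\bar\Phi=1-\Phi$.

**LEMMA 2.1** *Let $\lambda>0$ and $M\ge2$. There are unique numbers $r_M(\lambda)\in(0,1)$ and $+\infty=c_0>c_1\ge\dots\ge c_{M-1}>c_M=-\infty$ such that*
$$\Phi(c_j-\lambda)+\bar\Phi(c_{j-1}+\lambda)=r_M(\lambda),\qquad j=1,\dots,M. \tag{4}$$
*The number $r_M(\lambda)$ is the minimax error probability for identifying $j\in\{1,\dots,M\}$ from one $\mathcal N(2\lambda j,1)$ observation. It is also the Bayes error for the prior with $\pi_{j+1}/\pi_j=e^{2\lambda c_j}$. It is continuous and strictly decreasing in $\lambda$, and*
$$\bar\Phi(\lambda)=r_2(\lambda)<r_3(\lambda)<\cdots\ \uparrow\ 2\bar\Phi(\lambda).$$

Given $\lambda$ and $M$, choose $s\in(0,1)$ with $M(1-s)>1$. Then choose $\varepsilon\in(0,1/4)$ so small that
$$1+s+5\varepsilon\le(2M-1)g,\qquad\text{where } g=1-s-2\varepsilon. \tag{5}$$
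Call an observation *inner* if $\omega_i\le sa$, *middle* if $sa<\omega_i\le a$, and *outer* if $a<\omega_i\le(1+\varepsilon)a$. Let $\widehat H$ and $\widehat G$ be the empirical distribution functions of the inner and of the outer responses.

These two samples provide $M$ candidates. Put
$$u_\pm=\widehat G^{-1}(p\pm2\varepsilon a),\qquad m=\frac{\widehat H(u_-)+\widehat H(u_+)}{2a},\qquad y_j=m+(2j-M-1)g,$$
$$\tau_j=\operatorname{med}\{u_-,\ \widehat H^{-1}(ay_j),\ u_+\},\qquad j=1,\dots,M.$$
The set $\mathcal M$ of middle observations provides $L^1$ estimators at shifted levels:
$$S(t)=\frac1{\lambda pq}\sum_{i\in\mathcal M}\Delta_i\big(\mathbb 1_{\{Y_i\le t\}}-p\big),\qquad T(c)=\inf\{t:S(t)\ge c\}. \tag{6}$$
The estimator is the median of $2M-1$ numbers,
$$\widetilde t_p(x)=\operatorname{med}\{\tau_1,\dots,\tau_M,\ T(c_1),\dots,T(c_{M-1})\}. \tag{7}$$
It is set to $0$ if the inner or the outer sample is empty.

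## 3 Main results

The following hypotheses are in force throughout, and limits are taken along (A2).

**(A1)** $\phi_x(h)>0$ for every $h>0$, and $\phi_x(h)\to0$ as $h\to0$.

**(A2)** $a\to0$ and $n\to\infty$, with $n\,\mathbb E[\Delta(X)^2]/(pq)\to\lambda^2\in(0,\infty)$.

They already determine what the $L^1$-approach can achieve.

**Proposition 3.1** *Under (A1) and (A2), $\mathcal R^L(n,a)\to2\bar\Phi(\lambda)$. This limit is attained by the estimator of LLO with kernel $(1-u^b)_+$ and bandwidth $(a/C)^{1/b}$. Moreover $\liminf\mathcal R(n,a)\ge\bar\Phi(\lambda)$.*

### 3.1 Rapidly varying small ball probabilities

**(A3)** There is $\kappa\in[0,\infty]$ such that, for every $s\in(0,1)$, as $h\to0$,
$$\frac{\phi_x(sh)}{\phi_x(h)}\to0\qquad\text{and}\qquad\frac{\log\{\phi_x(h)/\phi_x(sh)\}}{\log(1/h)}\to\kappa\log\frac1s .$$

**Comments on the hypotheses**

Hypothesis (A1) is (H1) of LLO. Under it, $a\mapsto\mathbb E[\Delta(X)^2]$ is continuous and strictly increasing from $0$, so (A2) can be met for every $\lambda$. The first part of (A3) is their (H1′) with $\beta_x$ vanishing on $[0,1)$.

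If $-\log\phi_x(h)\sim ch^{-k}$ with $c,k>0$, then $\kappa=\infty$. This includes example (ii) in Remark 3.1 of LLO. If $\phi_x(h)=\exp\{-c\log^k(1/h)\}$, then $\kappa$ equals $0$, $2c$ or $\infty$ according as $1<k<2$, $k=2$ or $k>2$.

Put
$$\kappa_1=0,\qquad \kappa_M=\frac{b^2}{\log\{M/(M-1)\}}\quad(M\ge2).$$

**Theorem 3.1** *Assume (A1)–(A3), and let $M\ge2$.*

*(i) If $\kappa_{M-1}<\kappa<\kappa_M$, or if $\kappa=0$ and $M=2$, then*
$$\mathcal R(n,a)\longrightarrow r_M(\lambda).$$
*The limit is attained by (7), for any $s\in(0,1-1/M)$ with $\kappa\log(1/s)<b^2$.*

*(ii) If $\kappa=\kappa_M$, every limit point of $\mathcal R(n,a)$ lies in $[r_M(\lambda),r_{M+1}(\lambda)]$.*

*(iii) If $\kappa=\infty$, then $\mathcal R(n,a)\to2\bar\Phi(\lambda)$.*

*In particular, $\mathcal R^L(n,a)-\mathcal R(n,a)\to0$ if and only if $\kappa=\infty$.*

The proof rests on four lemmas.

**LEMMA 3.1** *Under (A1)–(A3), let $s\in(0,1)$ and $\varepsilon>0$. Then $na\,\nu(sa)$ tends to $\infty$ if $\kappa\log(1/s)<b^2$, and to $0$ if $\kappa\log(1/s)>b^2$. Moreover*
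$$n\,\mathbb E\big[\Delta(X)^2\mathbb 1_{\{\omega(X)\le sa\}}\big]\to0,\qquad na^2\{\nu((1+\varepsilon)a)-\nu(a)\}\to\infty. \tag{8}$$

**LEMMA 3.2** *Assume (A1) and (A2). In (6), let $\mathcal M$ be $\{i:\omega_i\le a\}$ or, if the first limit in (8) holds, the middle sample. Write $\mathbf X=(X_1,\dots,X_n)$. There is a function $\delta_n$ of $\mathbf X$, tending to $0$ in probability, such that for all $\mathbb P\in\mathcal P$ and $c\in\mathbb R$,*
$$\mathbb P(T(c)\ge t_+\mid \mathbf X)\le\Phi(c-\lambda)+\delta_n,\qquad \mathbb P(T(c)\le t_-\mid \mathbf X)\le\bar\Phi(c+\lambda)+\delta_n.$$

**LEMMA 3.3** *Assume (A1), (A2), (5), the second limit in (8), and $na\,\nu(sa)\to\infty$. With probability tending to one, uniformly over $\mathcal P$, at least one $\tau_j$ lies in $(t_-,t_+)$.*

**LEMMA 3.4** *Assume (A1) and (A2). If $M=2$, or if $M\ge3$ and $na\,\nu\big(\tfrac{M-2}{M-1}a\big)\to0$, then $\liminf\mathcal R(n,a)\ge r_M(\lambda)$.*

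**Proof of Theorem 3.1.** Suppose first that $\kappa<\kappa_M$. Then there is $s<1-1/M$ with $\kappa\log(1/s)<b^2$, and by Lemma 3.1 the hypotheses of Lemmas 3.2 and 3.3 hold.

Condition on $\mathbf X$ and on the inner and outer responses. On the event of Lemma 3.3, let $j$ be the first index with $\tau_j\in(t_-,t_+)$. This index is fixed by the conditioning, while the middle responses keep their law given $\mathbf X$. The $\tau_k$ are nondecreasing in $k$ and the $T(c_k)$ are nonincreasing. Put $T(c_0)=+\infty$ and $T(c_M)=-\infty$.

If $T(c_j)<t_+$, the $M$ numbers
$$\tau_1,\dots,\tau_j,\ T(c_j),\dots,T(c_{M-1})$$
are below $t_+$, and so is the median (7). If $T(c_{j-1})>t_-$, the $M$ numbers
$$\tau_j,\dots,\tau_M,\ T(c_1),\dots,T(c_{j-1})$$
are above $t_-$, and so is the median. By Lemma 3.2 and (4), the conditional probability of an error is therefore at most
$$\Phi(c_j-\lambda)+\bar\Phi(c_{j-1}+\lambda)+2\delta_n=r_M(\lambda)+2\delta_n.$$
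By bounded convergence, the maximal risk of (7) has upper limit at most $r_M(\lambda)$.

Conversely, if $M\ge3$ and $\kappa>\kappa_{M-1}$, then $s=(M-2)/(M-1)$ satisfies $\kappa\log(1/s)>b^2$. Lemmas 3.1 and 3.4 give $\liminf\mathcal R(n,a)\ge r_M(\lambda)$. For $M=2$ this bound holds for every $\kappa$.

These two bounds prove (i) and (ii). If $\kappa=\infty$, the lower bound holds for every $M$, and (iii) follows from Lemma 2.1 and Proposition 3.1. The last assertion follows because $r_M(\lambda)<2\bar\Phi(\lambda)$ for all $M$. ∎

In terms of sample size, the difference between the two risks is of first order. For $\alpha\in(0,1/2)$, let $n^*(a)$ and $n^L(a)$ be the smallest $n$ with $\mathcal R(n,a)\le\alpha$ and $\mathcal R^L(n,a)\le\alpha$, respectively. Define $\lambda_M$ and $\lambda_\infty$ by $r_M(\lambda_M)=\alpha=2\bar\Phi(\lambda_\infty)$.

**Corollary 3.1** *Assume (A1) and (A3). Let $M$ be as in Theorem 3.1(i), or let $M=\infty$ if $\kappa=\infty$. As $a\to0$,*
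$$n^*(a)\sim\frac{\lambda_M^2\,pq}{\mathbb E[\Delta(X)^2]},\qquad \frac{n^*(a)}{n^L(a)}\to\Big(\frac{\lambda_M}{\lambda_\infty}\Big)^2.$$

**Proof.** Both risks are nonincreasing in $n$. Apply Theorem 3.1 and Proposition 3.1 with $n=\lceil\lambda^2pq/\mathbb E[\Delta(X)^2]\rceil$, for $\lambda$ on either side of $\lambda_M$ and of $\lambda_\infty$. ∎

The next lemma shows that Gaussian regressors realize every step.

**LEMMA 3.5** *Let $X$ be a centred Gaussian element of a Hilbert space, with covariance eigenvalues $\rho^j$, $j\ge1$, where $0<\rho<1$. Let $x$ belong to its Cameron–Martin space. Then (A1) and (A3) hold, with $\kappa=2/\log(1/\rho)$.*

For $b=1$ and $\alpha=0.05$ we have $\lambda_\infty=1.960$, and (4) gives the following rounded values.

| eigenvalue ratio | $M$ | $\lambda_M$ | $\lim n^*/n^L$ |
|---|---|---|---|
| $0<\rho<1/4$ | 2 | 1.645 | 0.70 |
| $1/4<\rho<4/9$ | 3 | 1.802 | 0.85 |
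| $4/9<\rho<9/16$ | 4 | 1.863 | 0.90 |

For Brownian motion in the uniform or the $L^2$ norm, at a Cameron–Martin point, $-\log\phi_x(h)\sim ch^{-2}$ (see Li and Shao, 2001). Then $\kappa=\infty$ and the limiting ratio is $1$.

### 3.2 Regularly varying small ball probabilities

The function $\beta_x$ in (H1′) of LLO is monotone and multiplicative. Hence it either vanishes on $(0,1)$ or is a power. We now replace (A3) by the second alternative.

**(A3′)** There is $\gamma\in[0,\infty)$ such that $\phi_x(sh)/\phi_x(h)\to s^\gamma$ as $h\to0$, for every $s\in(0,1]$.

Examples (i) and (iii) in Remark 3.1 of LLO have $\gamma>0$ and $\gamma=0$, respectively. With $h=(a/C)^{1/b}$, (A2) now says that $n\phi_x(h)h^{2b}$ has a positive finite limit. This is the boundary left out by their (H4′).

**Theorem 3.2** *Assume (A1), (A2) and (A3′). If $\gamma=0$, then $\mathcal R(n,a)\to2\bar\Phi(\lambda)$. If $\gamma>0$, then*
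$$\bar\Phi(\lambda)\le\liminf\mathcal R(n,a)\le\limsup\mathcal R(n,a)\le\bar\Phi(\lambda)+\bar\Phi\big((1+\gamma/b)\lambda\big)<2\bar\Phi(\lambda).$$

**Proof of Theorem 3.2.** Combine Proposition 3.1 and Lemma 2.1 with the following two lemmas. ∎

**LEMMA 3.6** *Under (A1), (A2) and (A3′) with $\gamma=0$, $\liminf\mathcal R(n,a)\ge r_M(\lambda)$ for every $M\ge2$.*

**LEMMA 3.7** *Under (A1), (A2) and (A3′) with $\gamma>0$, $\limsup\mathcal R(n,a)\le\bar\Phi(\lambda)+\bar\Phi((1+\gamma/b)\lambda)$.*

For $\gamma\ge b$ and $\alpha=0.05$, the argument of Corollary 3.1 places all limit points of $n^*(a)/n^L(a)$ in $[0.70,0.71]$.

**Remark 3.1** The results also hold for the usual error. Fix $\epsilon>0$, which may depend on $a$, and let the error event be $|T-t_p(x)|\ge\epsilon$. Restrict $\mathcal P$ to models with
$$F^x(t_p(x)-\epsilon)\le p-a\qquad\text{and}\qquad F^x(t_p(x)+\epsilon)\ge p+a.$$
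The upper bounds carry over, since the new event implies the old one. Each lower bound uses finitely many models whose intervals $(t_-,t_+)$ are disjoint. An increasing homeomorphism of the response axis maps each of these intervals onto one of length $2\epsilon$ centred at the new quantile, and it preserves (1) and (3). So the lower bounds carry over too.

**Remark 3.2** The models in our lower bounds satisfy the assumptions of LLO. In each of them $F^x$ has a continuous density that is positive at $t_p(x)$, and (H2) holds with $k=1$ and a constant depending only on $M$ and $C$. Two restrictions should be noted. First, the constant $C$ is prescribed only for comparisons with $x$. Second, as in LLO, no common smoothness or common lower bound is imposed on the density. We do not claim the same limits for classes that add such constraints.

## 4 Auxiliary results and proofs

Throughout, $a$ is small enough for (1) to apply at the points considered.

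**Proof of Lemma 2.1.** For $r\in(0,1)$, put $c_0=+\infty$ and
$$c_j=\lambda+\Phi^{-1}\big((r-\bar\Phi(c_{j-1}+\lambda))_+\big),\qquad \Phi^{-1}(0)=-\infty .$$
By induction, $c_j\le c_{j-1}$, and each $c_j$ is continuous and nondecreasing in $r$ and in $\lambda$. The function $r\mapsto r-\bar\Phi(c_{M-1}+\lambda)$ is thus continuous and strictly increasing. It tends to $-1$ as $r\to0$. At $r=2\bar\Phi(\lambda)$, induction gives $c_j>0$ for all $j$, so the function is positive there.

It therefore has a unique root $r_M(\lambda)$, and $r_M(\lambda)<2\bar\Phi(\lambda)$. At the root, $c_1,\dots,c_{M-1}$ are finite and (4) holds. Conversely, any solution of (4) satisfies the recursion. The root is continuous and strictly decreasing in $\lambda$. At $r=r_M(\lambda)$ we have $c_M=-\infty$, whence $r_{M+1}(\lambda)>r_M(\lambda)$. For $M=2$, the solution is $c_1=0$ and $r_2(\lambda)=\bar\Phi(\lambda)$.

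Now let $W\sim\mathcal N(2\lambda j,1)$ and put $k_j=(2j+1)\lambda-c_j$, which increases with $j$. Under the prior $\pi$, the posterior prefers $j+1$ to $j$ exactly when $W>k_j$. So the Bayes rule selects $j$ when $k_{j-1}<W\le k_j$. By (4), its error probability is $r_M(\lambda)$ for every $j$, and it is minimax. Finally, the uniform prior has Bayes error $2\bar\Phi(\lambda)(1-1/M)$, which is therefore at most $r_M(\lambda)$. ∎

**Proof of Lemma 3.1.** For every $s'\in(0,1)$,
$$(1-s')^2a^2\nu(s'a)\le\mathbb E[\Delta(X)^2]\le a^2\nu(a). \tag{9}$$
Since $\nu(u)=\phi_x((u/C)^{1/b})$, (A3) gives $\nu(sa)/\nu(s'a)\to0$ whenever $0<s<s'$. Together with (9) and (A2), this proves both limits in (8).

If $\kappa<\infty$, (A3) gives
$$\nu(sa)/\nu(a)=a^{\kappa b^{-2}\log(1/s)+o(1)}.$$
Using this in (9) and letting $s'\uparrow1$, we get $n\nu(a)=a^{-2+o(1)}$. Hence
$$na\,\nu(sa)=a^{-1+\kappa b^{-2}\log(1/s)+o(1)}.$$
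If $\kappa=\infty$, take $s<s'<1$. Then $n\nu(s'a)=O(a^{-2})$ by (9), and $\nu(sa)/\nu(s'a)=O(a^2)$ by (A3). So $na\,\nu(sa)\to0$. ∎

**Proof of Lemma 3.2.** The sum $V=\sum_{i\in\mathcal M}\Delta_i^2$ has mean tending to $\lambda^2pq$ and variance at most $a^2n\mathbb E[\Delta(X)^2]\to0$. So $V\to\lambda^2pq$ in probability.

Since $S$ is a nondecreasing right-continuous step function,
$$\{T(c)\le t_-\}=\{S(t_-)\ge c\},\qquad\{T(c)\ge t_+\}=\{S(t_+-)<c\}.$$
By (1) and the continuity of $F^x$, for $i\in\mathcal M$,
$$F^{X_i}(t_-)\le p-\Delta_i,\qquad F^{X_i}(t_+-)\ge p+\Delta_i .$$
Given $\mathbf X$, the two probabilities can therefore only increase if the indicators in (6) are replaced by independent Bernoulli variables, with parameters $p-\Delta_i$ and $p+\Delta_i$ respectively. The resulting sums do not depend on the model. Their means are $\mp V/(\lambda pq)\to\mp\lambda$, their variances tend to $1$, and their terms are $O(a)$. The Berry–Esseen theorem completes the proof. ∎

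The next two lemmas are used for Lemmas 3.3 and 3.7.

**LEMMA 4.1** *Let $H$ be a distribution function and let $La<\min(p,q)$. Suppose that $|H(t)/a-\zeta-\ell(t)|\le e$ whenever $|\ell(t)|\le L$. If $|y-\zeta|+e<L$, then*
$$\big|\ell(H^{-1}(ay))-(y-\zeta)\big|\le e.$$

**Proof.** If $y-\zeta+e<\ell(t)\le L$, then $H(t)>ay$, so $H^{-1}(ay)\le t$. If $-L\le\ell(t)<y-\zeta-e$, then $H(t)<ay$, so $H^{-1}(ay)\ge t$. The claim follows because $\ell$ is nondecreasing and takes every value in $[-L,L]$. ∎

**LEMMA 4.2** *Suppose that $na\,\nu(sa)\to\infty$. Put $H(t)=\mathbb E[F^X(t)\mid\omega(X)\le sa]$ and $\zeta=\{p+(\widehat H-H)(t_p(x))\}/a$. For all $L,\varepsilon>0$, with probability tending to one uniformly over $\mathcal P$,*
$$|\widehat H(t)/a-\zeta-\ell(t)|\le s+\varepsilon\qquad\text{whenever }|\ell(t)|\le L.$$

**Proof.** Let $N$ be the size of the inner sample. Then $Na\to\infty$ in probability. Given $N$, we may write $\widehat H=U_N\circ H$, where $U_N$ is the empirical distribution function of $N$ uniform variables.

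On $\{|\ell|\le L\}$ we have $|H-F^x|\le sa$. Hence $H$ maps this set into an interval of length $l=2(L+s)a$. On such an interval, the increments of $U_N(u)-u$ have the same law as on $[0,l]$. Doob's inequality for the martingale $(U_N(u)-u)/(1-u)$ gives
$$\mathbb E\Big[\sup_{u\le l}(U_N(u)-u)^2\ \Big|\ N\Big]\le\frac{4l}{N(1-l)}.$$
So the oscillation of $\widehat H-H$ on $\{|\ell|\le L\}$ is $O_{\mathbb P}(\sqrt{a/N})=o_{\mathbb P}(a)$, uniformly over $\mathcal P$. To conclude, note that $\widehat H(t)-a\zeta-a\ell(t)$ equals
$$(\widehat H-H)(t)-(\widehat H-H)(t_p(x))+(H-F^x)(t).\qquad∎$$

**Proof of Lemma 3.3.** Given the size $N'$ of the outer sample, the outer responses are independent with a common distribution function. On $\{|\ell|\le2\}$, this function is within $(1+\varepsilon)a$ of $F^x$. By (8), $N'a^2\to\infty$ in probability. The Dvoretzky–Kiefer–Wolfowitz inequality then shows that $|\widehat G-F^x|\le(1+3\varepsilon/2)a$ on $\{|\ell|\le2\}$, with probability tending to one uniformly over $\mathcal P$. On this event, Lemma 4.1 gives
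$$-1-4\varepsilon<\ell(u_-)<1,\qquad -1<\ell(u_+)<1+4\varepsilon. \tag{10}$$

We also work on the event of Lemma 4.2, with $L=2$. Put $e=s+\varepsilon$ and $A=1+4\varepsilon+e$. Then $g+e<1$, and $A\le(2M-1)g$ by (5). Write $\widehat H(u_\pm)/a=m\pm D$ with $D\ge0$. There are three cases.

*Case 1: $|\zeta-m|\le Mg$.* Some $j$ satisfies $|y_j-\zeta|\le g$. By Lemma 4.1,
$$|\ell(\widehat H^{-1}(ay_j))|\le g+e<1.$$
In view of (10), two of the three numbers defining $\tau_j$ are below $t_+$, and two are above $t_-$. So $\tau_j\in(t_-,t_+)$.

*Case 2: $\zeta<m-Mg$.* By (10), $m+D-\zeta\le\ell(u_+)+e<A$. Hence $D<A-Mg\le(M-1)g$, that is,
$$y_1<m-D=\widehat H(u_-)/a.$$
It follows that $\tau_1=u_-$. Since $\zeta<y_1-g$,
$$\ell(u_-)\ge m-D-\zeta-e>g-e>-1.$$
Together with (10), this gives $\tau_1\in(t_-,t_+)$.

*Case 3: $\zeta>m+Mg$.* Now $m-D-\zeta\ge\ell(u_-)-e>-A$, and again $D<(M-1)g$. So $y_M>\widehat H(u_+)/a$ and $\tau_M=u_+$. Since $\zeta>y_M+g$,
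$$\ell(u_+)\le m+D-\zeta+e<e-g<1.$$
Together with (10), this gives $\tau_M\in(t_-,t_+)$. ∎

For the lower bounds we use *grid models* with $M$ cells. Such a model is specified by values $0=F^z(0)\le F^z(1)\le\dots\le F^z(M)=1$, and by the interpolation
$$F^z(i-1+u)=F^z(i-1)+\{F^z(i)-F^z(i-1)\}(3u^2-2u^3),\qquad 0\le u\le1 .$$
Each $F^z$ has a continuous density, and it is enough to check (1) at the integers. In the models below, each $F^z(i)$ is a Lipschitz function of $\omega(z)$, with a constant depending only on $M$. Also, $t_p(x)$ is interior to a cell of positive mass. Since $|\omega(z)-\omega(z')|\le Cd(z,z')^b$, this gives the properties stated in Remark 3.2.

**LEMMA 4.3** *Let $\mathbb P_1,\dots,\mathbb P_M$ be grid models with $M$ cells such that, for $1\le i\le M-1$,*
$$F_j^z(i)=F_1^z(i)-2(j-1)D(z),\qquad\sup_z|F_1^z(i)-p|=O(a).$$
*Suppose that $0\le D\le a$ and $n\mathbb E[D(X)^2]/(pq)\to\lambda^2$. Then all decision rules $J$ based on the sample satisfy*
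$$\liminf\sum_{j=1}^M\pi_j\,\mathbb P_j(J\ne j)\ge r_M(\lambda).$$

**Proof.** Only the masses of the two end cells depend on $j$. For one observation, $d\mathbb P_j/d\mathbb P_1=1+(j-1)\xi$, where
$$\xi=2D(X)\Big(\frac{\mathbb 1_{\{Y>M-1\}}}{1-F_1^X(M-1)}-\frac{\mathbb 1_{\{Y\le1\}}}{F_1^X(1)}\Big).$$
Under $\mathbb P_1$, $\xi$ is centred, $|\xi|=O(a)$ and $n\mathbb E\xi^2\to4\lambda^2$. Hence $\sum_i\xi_i$ converges in law to $2\lambda Z$, with $Z$ standard normal, and $\sum_i\xi_i^2\to4\lambda^2$ in probability.

The likelihood ratios $\Lambda_j=\prod_i\{1+(j-1)\xi_i\}$ thus converge jointly in law to
$$\exp\{2\lambda(j-1)Z-2\lambda^2(j-1)^2\},\qquad j=1,\dots,M.$$
These are the likelihood ratios of the normal problem in Lemma 2.1. The $\Lambda_j$ and their limits are nonnegative with mean one, so the $\Lambda_j$ are uniformly integrable. Therefore
$$\sum_j\pi_j\mathbb P_j(J=j)\le\mathbb E_1\max_j\pi_j\Lambda_j\longrightarrow1-r_M(\lambda).\qquad∎$$

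**Proof of Lemma 3.4.** Put $s=(M-2)/(M-1)$. For $j=1,\dots,M$, let $\mathbb Q_j$ be the grid model with values
$$Q_j^z(i)=p+(2i-2j+1)\Delta(z),\qquad1\le i\le M-1. \tag{11}$$
These models satisfy the hypotheses of Lemma 4.3, with $D=\Delta$. For $M\ge3$ they violate (1), so we modify them near $x$.

For $1\le i\le M-1$, put
$$F_j^x(i)=p+a\quad\text{if } i\ge j,\qquad F_j^x(i)=p-a\quad\text{if } i<j.$$
If $\omega(z)\ge sa$, put $F_j^z=Q_j^z$. If $\omega(z)<sa$, put
$$F_j^z=(1-w)F_j^x+wQ_j^*,\qquad w=\frac{\omega(z)}{sa},$$
where $Q_j^*$ is given by (11) with $\Delta=(1-s)a$. For $M=2$ this last case is void, and $F_j^x=Q_j^x$. Call the resulting models $\mathbb P_j$.

We check (1). If $\omega(z)>a$, then $|F_j^z(i)-F_j^x(i)|=a\le\omega(z)$. Next let $sa\le\omega(z)\le a$. Then $(M-1)\Delta(z)\le a$, so
$$a-\omega(z)=\Delta(z)\le|2i-2j+1|\,\Delta(z)\le(2M-3)\Delta(z)\le2a-\Delta(z)=a+\omega(z).$$
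The sign of $2i-2j+1$ is that of $F_j^x(i)-p$. Hence $|F_j^z(i)-F_j^x(i)|\le\omega(z)$. The same computation gives $|Q_j^*-F_j^x|\le sa$, and (1) follows for $\omega(z)<sa$ by convexity. So $\mathbb P_j\in\mathcal P$.

The conditional laws under $\mathbb P_j$ and $\mathbb Q_j$ differ only when $\omega(z)<sa$. There, both have cell masses within $O(a)$ of $(p,0,\dots,0,q)$. The laws of the two samples are therefore at total variation distance $O(na\,\nu(sa))=o(1)$ if $M\ge3$, and they coincide if $M=2$.

Finally, under $\mathbb P_j$ the interval $(t_-,t_+)$ is contained in $(j-1,j)$. Given an estimator $T$, let $J$ be the index of the cell containing $T$, defined arbitrarily if there is none. Under $\mathbb P_j$, if $J\ne j$ then $T$ errs. The maximal risk of $T$ is thus at least
$$\sum_j\pi_j\mathbb P_j(J\ne j)=\sum_j\pi_j\mathbb Q_j(J\ne j)+o(1),$$
and Lemma 4.3 concludes. ∎

**Proof of Proposition 3.1.** The stated kernel and bandwidth give weights proportional to $\Delta_i$. So the estimator of LLO is $T(0)$ with $\mathcal M=\{i:\omega_i\le a\}$, unless all weights vanish, which has probability tending to $0$. By Lemma 3.2, its maximal risk is at most $2\bar\Phi(\lambda)+o(1)$.

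For the converse, take the three-cell model with $F^z(1)=p-\Delta(z)$ and $F^z(2)=p+\Delta(z)$. It belongs to $\mathcal P$, and $(t_-,t_+)=(1,2)$. The risk of (3) in this model equals
$$\mathbb P\Big(\sum_iw_i\mathbb 1_{\{Y_i\le1\}}\ge v\Big)+\mathbb P\Big(\sum_iw_i\mathbb 1_{\{Y_i\le2\}}<v\Big).$$
This is the sum of the two error probabilities of a test between the models (11) with $M=2$. The prior $\pi$ is uniform for $M=2$, so by Lemma 4.3 the sum is at least $2\bar\Phi(\lambda)-o(1)$. The last assertion of the proposition is Lemma 3.4 with $M=2$. ∎

**Proof of Lemma 3.5.** Hypothesis (A1) holds because $x$ is in the support of the law of $X$, which has no atoms. The Cameron–Martin formula and Anderson's inequality give $c_x\phi_0\le\phi_x\le\phi_0$ for some $c_x>0$. It is therefore enough to treat $x=0$.

Put $\tau=\log(1/\rho)$, $L=\log(1/h)$ and $k(L)=-\log\phi_0(e^{-L})$. With independent standard normal variables $Z_j$,
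$$\prod_{j\ge1}\mathbb P\Big(\rho^jZ_j^2\le\frac{h^2}{2j^2}\Big)\le\phi_0(h)\le\prod_{j\ge1}\min(1,h\rho^{-j/2}).$$
The negative logarithm of each bound is
$$\sum_j(L-\tau j/2)_++O(L\log L).$$
Indeed, in the lower bound the factors with $j>2L/\tau+K\log L$ have a product bounded away from $0$, if $K$ is large. So $k(L)\sim L^2/\tau$.

The variables $\log|Z_j|$ have log-concave densities, and the set $\{(y,L):\sum_j\rho^je^{2y_j}\le e^{-2L}\}$ is convex. Marginals of log-concave functions are log-concave (Prékopa, 1973). Applying this to finite sums and passing to the limit shows that $k$ is convex. A convex function equivalent to $L^2/\tau$ has one-sided derivatives equivalent to $2L/\tau$. Hence
$$k(L+\log(1/s))-k(L)\sim(2/\tau)\,L\log(1/s),$$
which gives both parts of (A3). ∎

**Proof of Lemma 3.6.** Put $D(z)=(a-\omega(z)/(2M))_+$, and let $\mathbb P_j$ be the grid model with
$$F_j^z(i)=p+(2i-1)a-2(j-1)D(z),\qquad 1\le i\le M-1.$$
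Then $|F_j^z(i)-F_j^x(i)|\le2(M-1)\{a-D(z)\}\le\omega(z)$, so $\mathbb P_j\in\mathcal P$. Since $F_j^x(i)=p+(2i-2j+1)a$, we again have $(t_-,t_+)\subset(j-1,j)$ under $\mathbb P_j$.

For every $s\in(0,1)$,
$$(1-s)^2a^2\nu(sa)\le\mathbb E[\Delta(X)^2]\le\mathbb E[D(X)^2]\le a^2\nu(2Ma).$$
As $\nu$ is slowly varying, letting $s\downarrow0$ gives $\mathbb E[D(X)^2]\sim\mathbb E[\Delta(X)^2]$. Lemma 4.3 now applies as in the proof of Lemma 3.4. ∎

**Proof of Lemma 3.7.** Fix $s\in(0,1/4)$ and use the inner and middle samples. Put
$$u=\widehat H^{-1}(p),\qquad\widetilde F(t)=\frac{\sum_{i\in\mathcal M}\Delta_i\mathbb 1_{\{Y_i\le t\}}}{\sum_{i\in\mathcal M}\Delta_i},\qquad T=\widehat H^{-1}\big(2p-\widetilde F(u)\big).$$
All stochastic bounds below are uniform over $\mathcal P$.

Let $\varrho=\gamma/b$ and $m_k(s)=\int_s^1(1-y)^k\varrho y^{\varrho-1}\,dy$. By (A3′), the law of $\omega(X)/a$ given $\omega(X)\le a$ converges weakly to the law with density $\varrho y^{\varrho-1}$ on $(0,1)$. Together with (A2), this gives $na^2\nu(a)\to\lambda^2pq/m_2(0)$. It also gives, for $k=1,2$,
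$$\frac{\sum_{i\in\mathcal M}\Delta_i^k}{na^k\nu(a)}\to m_k(s)\quad\text{in probability}. \tag{12}$$

The inner sample has size of order $a^{-2}$. So Lemma 4.2 applies, with $\varepsilon=s$, and $\zeta'=\zeta-p/a$ is $O_{\mathbb P}(1)$. By Lemma 4.1, with probability tending to one,
$$|\ell(u)+\zeta'|\le2s. \tag{13}$$
In particular $\ell(u)=O_{\mathbb P}(1)$.

Put $\Xi=\{\widetilde F(u)-F^x(u)\}/a$, and condition on $\mathbf X$ and on the inner responses. Then $u$ is fixed, and the indicators in $\widetilde F(u)$ are independent with parameters $p+O_{\mathbb P}(a)$. By (1), (12) and the Berry–Esseen theorem, the conditional mean of $\Xi$ is at most $B_s+o_{\mathbb P}(1)$ in absolute value, and the centred variable is asymptotically $\mathcal N(0,\sigma_s^2)$. Here
$$B_s=1-\frac{m_2(s)}{m_1(s)},\qquad\sigma_s^2=\frac{m_2(s)\,m_2(0)}{\lambda^2m_1(s)^2}.$$

The level $y=\{2p-\widetilde F(u)\}/a$ satisfies $y-\zeta=-\Xi-\ell(u)-\zeta'=O_{\mathbb P}(1)$. Lemma 4.1 and (13) therefore give $|\ell(T)+\Xi|\le4s$ with probability tending to one. The maximal risk of $T$ thus has upper limit at most
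$$\sup_{|\beta|\le B_s}\mathbb P\big(|\beta+\sigma_sZ|\ge1-4s\big)=\bar\Phi\Big(\frac{1-4s-B_s}{\sigma_s}\Big)+\bar\Phi\Big(\frac{1-4s+B_s}{\sigma_s}\Big).$$
Since $m_2(0)/m_1(0)=2/(\varrho+2)$, we have $B_s\to\varrho/(\varrho+2)$ and $\sigma_s\to2/\{(\varrho+2)\lambda\}$ as $s\to0$. The bound then tends to $\bar\Phi(\lambda)+\bar\Phi((1+\varrho)\lambda)$. ∎

## References

[1] Armstrong, T.B., Kolesár, M. 2018. Optimal inference in a class of regression models, Econometrica 86, 655–683.

[2] Bugni, F.A., Canay, I.A., Kim, D. 2026. Approximating an ideal experiment with induced order statistics, arXiv:2603.07255.

[3] Chagny, G., Roche, A. 2014. Adaptive and minimax estimation of the cumulative distribution function given a functional covariate, Electron. J. Stat. 8, 2352–2404.

[4] Chowdhury, J., Chaudhuri, P. 2020. Convergence rates for kernel regression in infinite-dimensional spaces, Ann. Inst. Statist. Math. 72, 471–509.

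[5] Donoho, D.L. 1994. Statistical estimation and optimal recovery, Ann. Statist. 22, 238–270.

[6] Falk, M. 1984. Relative deficiency of kernel type estimators of quantiles, Ann. Statist. 12, 261–268.

[7] Ferraty, F., Laksaci, A., Vieu, P. 2006. Estimating some characteristics of the conditional distribution in nonparametric functional models, Stat. Inference Stoch. Process. 9, 47–76.

[8] Goldman, M., Kaplan, D.M. 2017. Fractional order statistic approximation for nonparametric conditional quantile inference, J. Econometrics 196, 331–346.

[9] Huber, P.J. 1968. Robust confidence limits, Z. Wahrsch. Verw. Gebiete 10, 269–278.

[10] Laksaci, A., Lemdani, M., Ould-Saïd, E. 2009. A generalized $L^1$-approach for a kernel estimator of conditional quantile with functional regressors: consistency and asymptotic normality, Statist. Probab. Lett. 79, 1065–1073.

[11] Li, W.V., Shao, Q.-M. 2001. Gaussian processes: inequalities, small ball probabilities and applications, Handbook of Statistics 19, 533–597.

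[12] Liu, Y. 2026. Sharp minimax rates for learning Lipschitz operators under product measures, arXiv:2612.00555.

[13] Mas, A. 2012. Lower bound in regression for functional data by representation of small ball probabilities, Electron. J. Stat. 6, 1745–1778.

[14] Moulin, H. 1980. On strategy-proofness and single peakedness, Public Choice 35, 437–455.

[15] Prékopa, A. 1973. On logarithmic concave measures and functions, Acta Sci. Math. (Szeged) 34, 335–343.

[16] Sacks, J., Ylvisaker, D. 1978. Linear estimation for approximately linear models, Ann. Statist. 6, 1122–1137.

[17] Zeytinoglu, M., Mintz, M. 1984. Optimal fixed size confidence procedures for a restricted parameter space, Ann. Statist. 12, 945–957.
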